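# A Uniform Linear Shapley Rule for Weighted Voting with Smooth Preference Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurz, Maaser and Napel showed that the pivot probabilities of the delegates in a fixed assembly approach the Shapley value as the scale $t$ of constituency-specific preference shocks grows. We prove that this convergence holds in the $\ell_1$-norm *uniformly over all assembly sizes and all voting weights*. The relative quota is fixed in $[1/2,1)$, the idiosyncratic components have uniformly bounded second moments, and the shock density is Hölder continuous and positive precisely on an interval. For a class of smooth densities that includes the normal, the error is $O(1/t)$. It is $O(1/t^2)$ if the idiosyncratic components also have equal means and uniformly bounded absolute third moments. Both orders are optimal. Uniformity can fail if the shock density has a gap or if the voting rule is not weighted.

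**Keywords:** Shapley value; two-tier voting; equal representation; random order values; multilinear extension

**JEL codes:** C71; D63; D70

## 1 Introduction

The index of Shapley and Shubik (1954) is the probability that a committee member is pivotal when all orderings of the members are equally likely. Delegates who represent constituencies of different sizes rarely satisfy this premise. If each adopts the position of the local median voter, then the delegates of small constituencies are more often found at the extremes.

Kurz, Maaser and Napel (2018) showed that preference correlation within constituencies restores the premise in the limit. In their model, a delegate's ideal point is the sum of a constituency shock of scale $t$ and an idiosyncratic term. Their Proposition 1 says that the ratios of pivot probabilities in a fixed assembly converge to the ratios of Shapley values as $t\to\infty$. This supports a *linear Shapley rule*: the Shapley value should be made proportional to population.

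Their argument requires the *entire ordering* of the $m$ delegates to be determined by the shocks, and its error bound has order $m^2t^{-2/3}$. It therefore leaves open whether a larger assembly needs stronger correlation. For fixed $t$ and large $m$, the distribution of the ordering can be almost singular to the uniform one.

We show that the distribution of the *pivotal delegate* nevertheless stays close to the Shapley value. Take normal shocks, or others that satisfy a smoothness and tail condition, and a relative quota $q\in[1/2,1)$. If the idiosyncratic terms have uniformly bounded second moments, the $\ell_1$-distance between pivot probabilities and Shapley value is at most $C/((1-q)t)$. If they have equal means and uniformly bounded absolute third moments, it is at most $C/((1-q)t^2)$. The constant depends neither on $m$ nor on the weights, which may be arbitrarily unequal. Neither power of $t$ can be improved.

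We assume more about the shock density than Kurz, Maaser and Napel do, and we bound total errors instead of individual ratios. Examples show that uniformity fails under their assumption, and that it fails for ratios even with normal shocks.

Section 2 reviews related work. Sections 3 and 4 describe the model and the approximation problem. Section 5 contains the results and their proofs, Section 6 examines their sharpness, and Section 7 concludes.

## 2 Related Literature

The fair design of two-tier voting systems goes back to Penrose (1946), who derived a square root rule for independent binary votes. Riker and Shapley (1968) discussed proportionality between Shapley value and population informally. Maaser and Napel (2007) studied the median voter setting by simulation. The limit theorem that we strengthen is Proposition 1 of Kurz, Maaser and Napel (2018); see also Theorem 2 in their 2012 paper.

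A second strand lets the assembly grow. Neyman (1982) proved that, for a fixed interior quota, the Shapley value approaches the relative weights in the $\ell_1$-norm as the largest relative weight vanishes. Kurz, Maaser and Napel (2012, 2017) treated non-identically distributed ideal points with a common median under simple majority rule. They found pivot probabilities to be asymptotically proportional to weight times density at the median. The appendix of their 2012 paper extends Neyman's theorem to random order values near the Shapley value when all weights have the same order of magnitude. It is the closest precedent known to us for a statement that is uniform in $m$.

These results compare power with *weights* and need individually negligible delegates. We compare pivot probabilities with the Shapley value itself, which may be far from the weights. Our bounds contain no term that depends on the size of the delegates.

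The proof draws on several classical tools. We work with Owen's (1972) multilinear extension. We locate the pivot by the inequality of Moore and Shannon (1956) and the union argument of Bollobás and Thomason (1987). Separating heavy from light players is common in the study of threshold functions (e.g., Servedio 2007). Identity (7) below plays the part that Wald's identity and the excess over the boundary play in renewal theory (cf. Lorden 1970).

## 3 Two-Tier Median Voter Model

We use the model of Kurz, Maaser and Napel (2018). There are $n$ voters in $m$ constituencies of odd sizes $n_1,\dots,n_m$. Voter $l$ of constituency $i$ has single-peaked preferences with ideal point $t\mu_i+\epsilon^l$, where $t>0$. The shocks $\mu_i$ have distribution function $H$ and density $h$. The terms $\epsilon^l$ have a continuous distribution function $G$ with finite variance, and a density $g$ that is positive and continuous at the median. All these variables are independent. Delegate $i$ adopts the median position

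$$\lambda_i=t\mu_i+\tilde\epsilon_i ,$$

where $\tilde\epsilon_i$ is the median of the $\epsilon^l$ in constituency $i$.

Delegates have weights $w_i\ge0$, not all zero. Write $w(S)=\sum_{i\in S}w_i$ and $\tilde q=q\sum_iw_i$. The *weighted voting game* $v$ has $v(S)=1$ if $w(S)>\tilde q$, and $v(S)=0$ otherwise. The assembly uses $q\in[1/2,1)$, but auxiliary games may have any $q\in[0,1)$.

Order the delegates from left to right. The *pivot* $P$ is the first delegate who forms a winning coalition with his or her predecessors, and $\lambda_P$ is the collective decision. Let $\pi_i(t)=\Pr(P=i)$. The Shapley value $\phi=\phi(v)$ is the distribution of the pivot under a uniformly random ordering.

## 4 The Problem of Uniformly Fair Representation

By symmetry, a voter $l$ in constituency $i$ determines the decision with probability $p^l=\pi_i(t)/n_i$. With $\bar{\mathbf n}=(n_1,\dots,n_m)/n$, the total deviation from equal influence is

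$$U\equiv\sum_{l}|p^l-1/n|=\|\pi(t)-\bar{\mathbf n}\|_1 .$$

The linear Shapley rule minimizes $\|\phi-\bar{\mathbf n}\|_1$ instead. The two objectives satisfy

$$\big|\,U-\|\phi-\bar{\mathbf n}\|_1\big|\le\|\pi(t)-\phi\|_1. \tag{1}$$

We seek a bound on the right-hand side that holds for all assemblies at once.

Call $h$ *regular* if

- $h>0$ on $\mathbb R$, and $\log h$ is three times continuously differentiable with bounded second and third derivatives;
- $h\ge c\min(H,1-H)^{5/4}$ for some $c>0$.

Normal and logistic densities are regular, as are Student densities with at least four degrees of freedom. For a real number $M$, put

$$\eta=\max_i|\mathbf E\tilde\epsilon_i-M|,\qquad \sigma_r=\max_i\big(\mathbf E|\tilde\epsilon_i-M|^r\big)^{1/r}\quad(r=2,3).$$

## 5 Fair Representation in Assemblies of Arbitrary Size

The main result does not require the $\tilde\epsilon_i$ to be sample medians.

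**Proposition 1.** *Consider any number of delegates, any weights, and a relative quota $q\in[1/2,1)$. Let $\lambda_i=t\mu_i+\tilde\epsilon_i$, where all $\mu_i$ and $\tilde\epsilon_i$ are independent and the $\mu_i$ have density $h$. Let $M\in\mathbb R$ and suppose $\sigma_2<\infty$.*

*(a) If $h$ is Hölder continuous on $\mathbb R$ and $\{h>0\}$ is an interval, then*

$$\|\pi(t)-\phi\|_1\le\frac{\omega_h(\sigma_2/t)}{1-q},$$

*where the function $\omega_h$ depends only on $h$ and $\omega_h(\delta)\to0$ as $\delta\to0$.*

*(b) If $h$ is regular, there is a constant $C_h$, depending only on $h$, such that*

$$\|\pi(t)-\phi\|_1\le\frac{C_h}{1-q}\,\min\Big\{\frac{\sigma_2}{t},\ \frac{\eta}{t}+\frac{\sigma_3^2}{t^2}\Big\}.$$

We deduce this from an inequality for arbitrary independent, atomless positions $X_1,\dots,X_m$. Let $P$ be the pivot of their ordering, $\pi$ its distribution, and $T=X_P$.

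A *bisection scheme* starts with $\mathbb R$ and, finitely many times, splits one of the current intervals $J$ into a left part $J^-$ and a right part $J^+$. Let $\mathcal J$ be the set of intervals that get split, and call the final intervals *cells*. Put

$$\beta(J)=\max_i\big|\Pr(X_i\in J^-\mid X_i\in J)-\tfrac12\big|,$$

where players with $\Pr(X_i\in J)=0$ contribute zero.

**Proposition 2.** *There is an absolute constant $C$ such that, for every weighted voting game with $q\in[0,1)$, all independent atomless positions, and every bisection scheme,*

$$\|\pi-\phi\|_1\le C\sum_{J\in\mathcal J}\beta(J)\Pr(T\in J)+2\Pr(\text{the cell of $T$ contains at least two positions}).$$

The main work lies in the special case of linear densities. Write $\ell(x)=x(1-x)$, and let $\|\cdot\|$ denote the maximum norm.

**Lemma 1.** *Let $b\in[-1,1]^m$, and let the $X_i$ be independent with distribution functions $F_i(x)=x+b_i\ell(x)$ on $[0,1]$. Then $\|\pi-\phi\|_1\le C\|b\|$ for every weighted voting game with $q\in[0,1)$, where $C$ is absolute.*

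The proof removes the differences between the $b_i$ in stages, following the order of the weights. Each stage but one preserves $w\cdot b$. This allows us to replace the winning probability by a much smaller quantity, essentially the pivot's excess over the quota. Lemmas 2–5 supply the required estimates.

### Preliminaries

The notation $\lesssim$ hides absolute constants. Since $\|\pi-\phi\|_1\le2$, we may assume $\|b\|\le1/2$. We delete players of weight zero and arrange $w_1\ge\dots\ge w_m>0$. Set

$$F(x)=x\mathbf 1+\ell(x)b,\qquad f(x)=F'(x)=\mathbf 1+\ell'(x)b .$$

The numbers $f_i(x)$, $F_i(x)/x$ and $(1-F_i(x))/(1-x)$ all lie in $[1/2,3/2]$.

We identify a function on coalitions with its *multilinear extension*: its expectation when each player $i$ joins independently with probability $p_i$. Let $V(p)$ be the extension of $v$, let $I_i=\partial_iV\ge0$, and let $D_y=\sum_iy_i\partial_i$. Conditioning on $X_i$ gives

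$$\Pr(P=i,\ T\in dx)=f_i(x)I_i(F(x))\,dx,\qquad \Pr(T\le x)=V(F(x)).$$

Inside an integral, polynomials in $p$ are evaluated at $p=F(x)$ after differentiation. The integration is over $x\in[0,1]$ unless stated otherwise. In particular $D_fu=\frac{d}{dx}u(F(x))$.

Let $\varphi(x)=V(x\mathbf 1)$ and define $x_0$ by $\varphi(x_0)=1/2$. Reflecting all positions at $1/2$ and passing to the dual game preserves the pivot and the Shapley value. The dual game is again weighted, and the operation replaces $(b,x_0)$ by $(-b,1-x_0)$. So we may assume $x_0\le1/2$. For $k\ge0$ put

$$N_k=2^k\lceil1/x_0\rceil,\qquad R_k=\{i: N_k<i\le m\}.$$

Call a vector *$k$-short* if it vanishes on $R_k$, and *$k$-flat* if it is constant on $R_k$.

For $r\in\mathbb Z$, let $x_r$ have odds $x_r/(1-x_r)=e^rx_0/(1-x_0)$. Put $J_r=(x_r,x_{r+1}]$ and $\ell_r=\ell(x_r)$. The function $\log\ell$ is 1-Lipschitz in the log-odds. Hence $\ell$ is within a factor $e$ of $\ell_r$ on $J_r$, and

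$$\ell_r\ge e^{-|r|}/(2N_0). \tag{2}$$

We use the Poincaré and Bessel inequalities for product measures (see O'Donnell 2014, Ch. 8), which here read

$$\sum_ip_i(1-p_i)I_i^2\ \le\ V(1-V)\ \le\ \sum_ip_i(1-p_i)I_i. \tag{3}$$

The second one gives the Moore–Shannon inequality $\ell\varphi'\ge\varphi(1-\varphi)$. Thus the log-odds of $\varphi(x)$ increase at least as fast as those of $x$. The odds of $F_i(x)$ and $x$ differ by a factor of at most 3, so

$$\Pr(T\le x_{-r})\le3e^{-r},\qquad\Pr(T>x_r)\le3e^{-r}\qquad(r\ge0). \tag{4}$$

In particular, $\Pr(T\in J_r)\lesssim e^{-|r|}$ for all $r$.

A union of $k$ independent random coalitions with inclusion probability $x_0$ loses with probability at most $2^{-k}$. Its own inclusion probability is at most $kx_0$. Since $F_i(x)\ge x/2$, we also have

$$\Pr(T>x)\le2^{1-x/(2x_0)}. \tag{5}$$

Finally, a *pivot polynomial on $R$* is a sum $u=\sum_{i\in R}u_i$ in which $|u_i(S)|\le v(S\cup\{i\})-v(S\setminus\{i\})$ for every coalition $S$. For instance, $D_aV$ is a pivot polynomial if $\|a\|\le1$.

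### Derivatives of pivot polynomials

**Lemma 2.** *Let $u$ be a pivot polynomial on $R$. Let $y$ be $j$-short and $z$ be $k$-short, with $j,k\ge1$ and $\|y\|,\|z\|\le1$. Then*

*(i) $\int|u|\le2$ and $|u(\mathbf 0)|+|u(\mathbf 1)|\le2N_0$;*

*(ii) $\int\ell\,|D_zu|\lesssim2^{k/2}$;*

*(iii) $\int|D_zu|\lesssim2^{-k/4}N_k$;*

*(iv) $\int\ell\,|D_yD_zu|\lesssim\sqrt{N_jN_k}\,\Pr(P\in R)^{1/4}$.*

*Proof.* We have $|u|\le\sum_iI_i$ and $\int\sum_if_iI_i=1$, which gives $\int|u|\le2$. The number $d=\sum_iI_i(\mathbf 0)$ counts the players who win alone. It satisfies $1/2\le(1-x_0)^d$, so $d\le N_0$. The number $d'=\sum_iI_i(\mathbf 1)$ counts the veto players. It satisfies $1/2\le x_0^{d'}$, so $d'\le1$. This proves (i).

For the other parts we first fix $r$ and estimate integrals over $J_r$. Define

$$\zeta_i=\frac{1\{X_i\le x_r\}}{F_i(x_r)}-\frac{1\{X_i>x_{r+1}\}}{1-F_i(x_{r+1})},\qquad Z_z=\sum_iz_i\zeta_i,\qquad Z_{yz}=\sum_{i\ne i'}y_iz_{i'}\zeta_i\zeta_{i'} .$$

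The $\zeta_i$ are independent and centered, with variances $\lesssim1/\ell_r$. Therefore

$$\mathbf EZ_y^2\lesssim N_j/\ell_r,\qquad \mathbf EZ_z^2\lesssim N_k/\ell_r,\qquad \mathbf EZ_{yz}^2\lesssim N_jN_k/\ell_r^2.$$

Write $u_i=(1-p_i)u_i^0+p_iu_i^1$, where $u_i^0,u_i^1$ do not depend on $p_i$. Let $x\in J_r$ and $S_x=\{i:X_i\le x\}$. Since $\mathbf E[\zeta_{i'};X_{i'}\le x]=1$ and $\mathbf E[\zeta_{i'};X_{i'}>x]=-1$, multiplying a function of $S_x$ by $\zeta_{i'}$ under the expectation applies $\partial_{i'}$ to its extension. Also, $\zeta_i=0$ when $X_i=x$. So for $e\in\{0,1\}$,

$$D_zu_i^e(F(x))=\mathbf E[u_i^e(S_x)Z_z\mid X_i=x],\qquad D_yD_zu_i^e(F(x))=\mathbf E[u_i^e(S_x)Z_{yz}\mid X_i=x].$$

Given $X_i=x$, we have $|u_i^e(S_x)|\le1\{P=i\}$ almost surely. Differentiating the factors $p_i$ and $1-p_i$ adds the term $z_i(u_i^1-u_i^0)$ to $D_zu_i$, and the term $(y_iD_z+z_iD_y)(u_i^1-u_i^0)$ to $D_yD_zu_i$. We multiply by $2f_i\ge1$, integrate, and sum over $i\in R$ to get

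$$\int_{J_r}|D_zu|\le2\,\mathbf E\big[|Z_z|+2;\ P\in R,\ T\in J_r\big],$$

$$\int_{J_r}|D_yD_zu|\le2\,\mathbf E\big[|Z_{yz}|+2|Z_y|+2|Z_z|;\ P\in R,\ T\in J_r\big].$$

The Cauchy–Schwarz inequality now yields

$$\int_{J_r}|D_zu|\lesssim\sqrt{\frac{N_k\Pr(T\in J_r)}{\ell_r}},\qquad \int_{J_r}\ell\,|D_yD_zu|\lesssim\sqrt{N_jN_k\Pr(P\in R,\,T\in J_r)}. \tag{6}$$

Part (iv) follows by summation, because $\Pr(P\in R,T\in J_r)^{1/2}\lesssim\Pr(P\in R)^{1/4}e^{-|r|/4}$.

For (ii), note that $\int_{J_r}1/\ell=1$ and that $x\le3x_r$ on $J_r$. By (5) and (6),

$$\int\ell\,|D_zu|\lesssim\sum_r\sqrt{N_k\ell_r\Pr(T>x_r)}\lesssim\sqrt{N_k}\int\ell^{-1/2}\,2^{-x/(12x_0)}\lesssim\sqrt{N_kx_0}\lesssim2^{k/2}.$$

For (iii), each of the $2k$ intervals $J_r$ with $-k\le r<k$ contributes $\lesssim\sqrt{N_kN_0}$, by (2), (4) and (6). On the two remaining end intervals we use

$$|\partial_iu_{i'}|\le I_{i'}|_{p_i=0}+I_{i'}|_{p_i=1},\qquad \sum_{i'\ne i}f_{i'}I_{i'}|_{p_i=e}=\frac{d}{dx}V|_{p_i=e}.$$

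Since $V-I_i\le V|_{p_i=0}\le V\le V|_{p_i=1}\le V+I_i$, these give

$$\int_0^x|\partial_iu|\le(8V+2I_i)(F(x)),\qquad\int_x^1|\partial_iu|\le\big(8(1-V)+2I_i\big)(F(x)).$$

Take $x=x_{-k}$ in the first bound and $x=x_k$ in the second, and sum over $i\notin R_k$. At both points, (2)–(4) imply

$$\sum_{i\notin R_k}I_i\lesssim\sqrt{N_kV(1-V)/\ell}\lesssim\sqrt{N_kN_0}.$$

Altogether $\int|D_zu|\lesssim(k+1)\sqrt{N_kN_0}+e^{-k}N_k\lesssim2^{-k/4}N_k$. ∎

When $b$ is flat, integration by parts extends the last estimate of Lemma 2 from short to flat directions.

**Lemma 3.** *Let $1\le j\le k$. Let $b$ and $y$ be $j$-flat and $z$ be $k$-flat, with $\|y\|,\|z\|\le1$. Every pivot polynomial $u$ on $R$ satisfies*

$$\Big|\int\ell\,D_yD_zu\Big|\lesssim\sqrt{N_jN_k}\,\Pr(P\in R)^{1/4}+2^{-k/4}N_k .$$

*Proof.* Write $b=b_*\mathbf 1+\hat b$ and $y=y_*\mathbf 1+\hat y$, where $b_*,y_*$ are the values on $R_j$ (zero if $R_j$ is empty). Then $f=(1+\ell'b_*)\mathbf 1+\ell'\hat b$, and so

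$$D_y=\alpha D_f+D_{\hat y}-\alpha\ell'D_{\hat b},\qquad\alpha=\frac{y_*}{1+\ell'b_*}.$$

The vectors $\hat y,\hat b$ are $j$-short with norm at most 2. The coefficient functions and their first two derivatives are bounded by absolute constants. The operator $D_z$ has an analogous expansion with $k$-short vectors.

The first term of $D_y$ contributes $\int\ell\alpha D_fD_zu=-\int(\ell\alpha)'D_zu$. Expand $D_z$ in this integral. Its short terms give $O(2^{-k/4}N_k)$ by Lemma 2(iii). Its $D_f$-term gives $O(N_0)$ by another integration by parts and Lemma 2(i).

The other two terms of $D_y$ contribute integrals $\int\ell\kappa D_{y'}D_zu$, where $y'$ is $j$-short and $\kappa,\kappa'$ are bounded. Expand $D_z$ again. Its short terms are covered by Lemma 2(iv). Its $D_f$-term is integrated by parts, with no boundary terms because $\ell(0)=\ell(1)=0$. By Lemma 2(iii), the result is $\lesssim\int|D_{y'}u|\lesssim2^{-j/4}N_j\le2^{-k/4}N_k$. ∎

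### The role of the weights

Let $\Gamma$ be the multilinear extension of $S\mapsto(w(S)-\tilde q)_+$. Define

$$\rho_i=\partial_i\Gamma-w_iV,\qquad\rho_z=\sum_iz_i\rho_i .$$

If $S\setminus\{i\}$ wins or $S\cup\{i\}$ loses, then $\rho_i(S)=0$. Otherwise $\rho_i(S)=w(S\cup\{i\})-\tilde q-w_i1\{i\in S\}$, which lies in $[-w_i,w_i]$. Hence $\rho_z/\tau$ is a pivot polynomial on the support of $z$ whenever $|z_i|w_i\le\tau$ for all $i$.

We have $D_z\Gamma=(w\cdot z)V+\rho_z$. The equality $D_cD_z\Gamma=D_zD_c\Gamma$ therefore gives, for all vectors $c$ and $z$,

$$(w\cdot c)\,D_zV=(w\cdot z)\,D_cV+D_c\rho_z-D_z\rho_c. \tag{7}$$

Let $k^*$ be the number of indices $k\ge1$ with $N_k<m$. For $1\le k\le k^*$ set

$$\tau_k=w_{N_k},\qquad W_k=\tfrac12N_k\tau_k+w(R_k),\qquad\theta_k=\frac{N_k\tau_k}{2W_k}\in(0,1),\qquad\Theta_k=\theta_1+\dots+\theta_k,$$

and let $\Theta_0=0$. Let $c^k$ have coordinates $\tau_k/w_i$ on $R_{k-1}\setminus R_k$ and zero elsewhere. It is $k$-short, with $\|c^k\|\le1$ and $w\cdot c^k=N_k\tau_k/2$. None of these objects depends on $b$.

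**Lemma 4.** *For $\|b\|\le1/2$ and $0\le k\le k^*$, we have $\Pr(P\in R_k)\lesssim e^{-\Theta_k/8}$.*

*Proof.* Write $\Pi_k=\Pr(P\in R_k)$ and let $k\ge1$. At $p=F(x)$, apply (7) with $c=c^k$ and with $z$ equal to $f(x)$ on $R_k$ and zero elsewhere. Then integrate over $x$.

The left side becomes $\frac12N_k\tau_k\Pi_k$. The first term on the right is at most $3w(R_k)(\Pi_{k-1}-\Pi_k)$.

In the second term, $\rho_z=\tau_k(u+\ell'\tilde u)$ for two fixed pivot polynomials $u,\tilde u$. So its integral is $O(2^{-k/4}N_k\tau_k)$ by Lemma 2(iii).

In the third term, $f-z=y+\ell'\tilde y$ for two fixed $k$-short vectors of norm at most 1. Moreover, $\int D_f\rho_c=\rho_c(\mathbf 1)-\rho_c(\mathbf 0)$. Parts (i) and (iii) of Lemma 2 give the same bound as for the second term.

After division by $W_k$ we obtain, with an absolute constant $C$,

$$(3+\theta_k)\Pi_k\le3\Pi_{k-1}+C\theta_k2^{-k/4}.$$

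Now $2^{-k/4}\le e^{-\Theta_k/8}$, and $3e^{\theta/8}\le3+\theta/2$ for $\theta\in[0,1]$. Induction from $\Pi_0\le1$ gives $\Pi_k\le\max(1,2C)\,e^{-\Theta_k/8}$. ∎

Put $\gamma_k=\theta_ke^{-\Theta_k/32}$. Whatever the weights are,

$$\sum_k\gamma_k\le\int_0^\infty e^{-s/32}\,ds=32. \tag{8}$$

**Lemma 5.** *Let $1\le k\le k^*$ and $1\le j\le k+1$. Let $b$ and $y$ be $j$-flat. Suppose that $z$ is $(k+1)$-flat, vanishes outside $R_k$, and satisfies $w\cdot z=0$. Then*

$$\Big|\int\ell\,D_yD_zV\Big|\lesssim\|y\|\,\|z\|\,\big(2^{(j-k)/2}\gamma_k+2^{-k/4}\big).$$

*Proof.* By homogeneity, assume $\|y\|=\|z\|=1$. The vector $c=c^k+\mathbf 1_{R_k}$ is $(k+1)$-flat, with $\|c\|\le1$ and $w\cdot c=W_k$. By (7),

$$W_k\,D_yD_zV=D_yD_c\rho_z-D_yD_z\rho_c .$$

Both $\rho_z/\tau_k$ and $\rho_c/\tau_k$ are pivot polynomials on $R_{k-1}$. Lemmas 3 and 4 bound the integral by a constant times

$$\frac{\tau_k}{W_k}\Big(\sqrt{N_jN_k}\;e^{-\Theta_{k-1}/32}+2^{-k/4}N_k\Big).$$

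The claim follows from $\tau_k/W_k=2\theta_k/N_k$ and $\theta_k\le1$. ∎

*Proof of Lemma 1.* Let $\delta=\|b\|\le1/2$ and fix $a$ with $\|a\|\le1$. It suffices to show $|a\cdot(\pi-\phi)|\lesssim\delta$. For $\|b'\|\le\delta$ define

$$\Lambda(b')=\int_0^1D_aV\big(x\mathbf 1+\ell(x)b'\big)\,dx .$$

If $\pi'$ is the pivot distribution for $b'$, then $|\Lambda(b')-a\cdot\pi'|\le\delta\int\sum_iI_i\le2\delta$. If $b'$ is a constant vector, then $\pi'=\phi$. So we need only connect $b$ to a constant vector, inside the cube $\|b'\|\le\delta$, while changing $\Lambda$ by $O(\delta)$. The derivative of $\Lambda$ in direction $d$ is $\int\ell\,D_dD_aV$.

Let $A_k$ replace the coordinates of a vector on $R_k$ by their $w$-weighted average. It preserves the inner product with $w$ and does not increase the norm. Also, $A_{k^*+1}$ is the identity. For every vector $y$ and $1\le k\le k^*$, the difference $(A_{k+1}-A_k)y$ satisfies the conditions on $z$ in Lemma 5.

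Let $b_*$ be the value of $A_1b$ on $R_1$, or zero if $R_1$ is empty. We follow the polygonal path

$$b_*\mathbf 1\ \to\ A_1b\ \to\ A_2b\ \to\ \cdots\ \to\ A_{k^*+1}b=b .$$

The first segment has a 1-short direction of norm at most $2\delta$. It changes $\Lambda$ by $O(\delta)$, by Lemma 2(ii).

Consider the segment from $A_jb$ to $A_{j+1}b$. Its direction $d$ has norm at most $2\delta$. Both $d$ and all points of the segment are $(j+1)$-flat. Decompose

$$a=A_{j+1}a+\sum_{k=j+1}^{k^*}(A_{k+1}-A_k)a .$$

For the first term, apply Lemma 5 at level $k=j$ with $z=d$ and $y=A_{j+1}a$. For the $k$-th term of the sum, apply it with $z=(A_{k+1}-A_k)a$ and $y=d$. In both cases the flatness index is $j+1$. Everywhere on the segment we get

$$\Big|\int\ell\,D_dD_aV\Big|\lesssim\delta\sum_{k=j}^{k^*}\big(2^{(j-k)/2}\gamma_k+2^{-k/4}\big).$$

Summing over $j$ bounds the total change by a constant times $\delta\sum_k(\gamma_k+k2^{-k/4})$. This is $O(\delta)$ by (8). ∎

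### From linear densities to general positions

*Proof of Proposition 2.* Partition the line into intervals and condition on which interval each player occupies. This determines the interval $J$ that contains $T$. The pivot is then the pivot of a weighted voting game among the occupants of $J$, whose quota is $\tilde q$ minus the weight to the left of $J$. The positions remain independent. We use this observation twice.

First, consider a *two-group ordering*. Each player independently joins the first group with probability $1/2+\beta_i$, where $|\beta_i|\le\beta$, and otherwise joins the second. Each group is ordered uniformly at random. We claim that the pivot distribution is within $O(\beta)$ of the Shapley value, in every weighted voting game.

We may assume $\beta\le1/4$. Take the positions of Lemma 1 with $b_i=4\beta_i$, so that $F_i(1/2)=1/2+\beta_i$. Their pivot distribution is within $O(\beta)$ of the Shapley value. Conditioned on either half of $[0,1]$ and rescaled, $X_i$ has a distribution of the same form with parameter $b_i/(2\pm b_i)$. Apply Lemma 1 to the conditional game. It shows that reordering each half uniformly changes the pivot distribution by $O(\beta)$. This proves the claim.

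Second, for a partition $\mathcal P$ of $\mathbb R$ into intervals, let $\pi^{\mathcal P}$ be the pivot distribution when the occupants of each interval are reordered uniformly. The trivial partition gives $\phi$. Splitting $J$ matters only on the event $T\in J$, where it replaces a uniform ordering of the occupants by a two-group ordering. So it changes $\pi^{\mathcal P}$ by $O(\beta(J)\Pr(T\in J))$. For the final partition, reordering leaves the pivot unchanged if the pivot is alone in its cell. Adding up these errors completes the proof. ∎

*Proof of Proposition 1.* The delegates are ordered like $X_i=\mu_i+s_i$, where $s_i=(\tilde\epsilon_i-M)/t$. These positions have distribution functions $F_i(y)=\mathbf EH(y-s_i)$. On $\{h>0\}$, their densities relative to $h$ are

$$L_i(y)=\mathbf Eh(y-s_i)/h(y).$$

For $r\ge1$, let $y_r^-$ and $y_r^+$ be the $2^{-r}$ and $1-2^{-r}$ quantiles of $H$. Call $(-\infty,y_r^-]$ and $(y_r^+,\infty)$ the *tails* of order $r$. Each consists of a tail of order $r+1$ and a bounded *shell* of order $r$.

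Fix $K\ge2$. Split $\mathbb R$ at the median of $H$, and split every tail of order $r<K$ into its two parts. Then bisect the shells repeatedly into parts of equal $H$-mass. Let

$$\Delta_r=\max_{i,\pm}|F_i(y_r^\pm)-H(y_r^\pm)|,$$

and let $o_{r,d}$ be the largest oscillation of any $L_i$ on an interval obtained by $d$ bisections of a shell of order $r$. Suppose that

$$\Delta_r\le2^{-r-2}\ \text{ for } r\le K,\qquad L_i\ge\tfrac12\ \text{ on }[y_K^-,y_K^+]\text{ for all } i. \tag{9}$$

If $T$ lies in a tail, then that tail contains at least the fraction $1-q$ of the total weight. By Markov's inequality, this has probability at most $2^{1-r}/(1-q)$ for a tail of order $r\le K$. We have $\beta(\mathbb R)=\Delta_1$, and a tail of order $r<K$ has $\beta\lesssim2^r(\Delta_r+\Delta_{r+1})$. An interval counted in $o_{r,d}$ has $\beta\le o_{r,d}$.

As the depth of the bisections grows, the probability that two positions share a cell inside a shell tends to zero. Proposition 2 thus gives

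$$(1-q)\|\pi(t)-\phi\|_1\lesssim2^{-K}+\sum_{r\le K}\Delta_r+\sum_{r<K}2^{-r}\sum_{d\ge0}o_{r,d}. \tag{10}$$

*Part (a).* Let $\delta=\sigma_2/t$, and let $\alpha\in(0,1]$ be a Hölder exponent of $h$. The density $h$ is bounded, and $\Delta_r\le\delta\sup h$. On $[y_K^-,y_K^+]$ it is bounded away from zero. There, $|L_i-1|\le C\delta^\alpha$ and $L_i$ is $\alpha$-Hölder with constant $C$, where $C$ depends only on $h$ and $K$. Hence $o_{r,d}\le C'\min(\delta,2^{-d})^\alpha$ with $C'$ of the same kind.

For fixed $K$ and $\delta\to0$, condition (9) eventually holds and both sums in (10) tend to zero, uniformly in all other data. Since $K$ is arbitrary, (a) follows.

*Part (b).* From now on, implied constants may depend on $h$. Let $\delta$ be the minimum in the statement. If $\delta=0$, the positions are identically distributed. So we may assume that $\delta$ is positive and smaller than a constant depending on $h$. Whichever term attains the minimum,

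$$|\mathbf Es_i|+\mathbf Es_i^2\le2\delta,\qquad\mathbf E\big[|s_i|;\,|s_i|>1\big]\le\delta^{3/2}. \tag{11}$$

Let $\psi=\log h$ and choose $B>0$ with $|\psi''|\le B$. Integrating $h(y+s)\ge h(y)e^{s\psi'(y)-Bs^2/2}$ over $s\in\mathbb R$ gives $h\,e^{(\psi')^2/(2B)}\lesssim1$. Thus $h$ is bounded and $e^{2|\psi'|}\lesssim h^{-1/5}$. Integrating over $[-1,0]$ and $[0,1]$ instead shows that $\bar H=\min(H,1-H)$ satisfies $\bar H\gtrsim he^{-|\psi'|}\gtrsim h^{6/5}$. In particular, $h^{4/5}\lesssim\bar H^{1/2}$.

Put $Q(y,s)=h(y-s)/h(y)$, so that $\partial_yQ=Q\cdot(\psi'(y-s)-\psi'(y))$. We claim that

$$|Q-1+s\psi'(y)|+|\partial_yQ+s\psi''(y)|+\frac{|H(y-s)-H(y)+sh(y)|}{h(y)}\lesssim\frac{s^2}{h(y)^{1/5}}+\frac{|s|\,1\{|s|>1\}}{h(y)}.$$

For $|s|\le1$ this follows from Taylor's formula, because $Q+|\partial_sQ|+|\partial_s^2Q|\lesssim e^{2|\psi'(y)|}$ and $\psi'''$ is bounded. For $|s|>1$ it follows from $1+|\psi'(y)|+Q\lesssim1/h(y)$ and $|\partial_yQ|\le B|s|Q$. The last two bounds also justify differentiating $L_i=\mathbf EQ(\cdot,s_i)$ under the expectation.

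Taking expectations, and using (11) and $h\gtrsim\bar H^{5/4}$, we obtain

$$|L_i-1|+|L_i'|\lesssim\delta\bar H^{-1/4}+\delta^{3/2}\bar H^{-5/4},\qquad|F_i-H|\lesssim\delta\bar H^{1/2}+\delta^{3/2}.$$

Choose $K$ with $\delta\le2^{-K}<2\delta$. Then $\Delta_r\lesssim\delta2^{-r/2}\le\delta^{1/2}2^{-r}$ for $r\le K$, and $|L_i-1|\lesssim\delta^{1/4}$ on $[y_K^-,y_K^+]$. So (9) holds for small $\delta$.

An interval counted in $o_{r,d}$ has length $\lesssim2^{r/4-d}$, which gives $o_{r,d}\lesssim2^{-d}(\delta2^{r/2}+\delta^{3/2}2^{3r/2})$. By (10),

$$(1-q)\|\pi(t)-\phi\|_1\lesssim\delta+\sum_{r\le K}\big(\delta2^{-r/2}+\delta^{3/2}2^{r/2}\big)\lesssim\delta. \qquad∎$$

We now return to the median voter model and write $n_{\min}=\min_in_i$.

**Corollary 1 (Uniform linear Shapley rule).** *In the model of Section 3, let $h$ be regular and $n_{\min}\ge3$. There is a constant $C$, depending only on $G$ and $h$, such that for all $m$, all weights, all $q\in[1/2,1)$ and all $t>0$,*

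$$\big|\,U-\|\phi-\bar{\mathbf n}\|_1\big|\le\frac{C}{1-q}\cdot\begin{cases}1/(t\sqrt{n_{\min}})&\text{in general},\\[2pt](t^{-1}+t^{-2})/n_{\min}&\text{if $g$ is Lipschitz near the median},\\[2pt]1/(t^2n_{\min})&\text{if $G$ is symmetric}.\end{cases}$$

*Proof.* Let $M$ be the median of $G$, and put $\chi(y)=4G(M+y)(1-G(M+y))$. For $y>0$, the event $\tilde\epsilon_i>M+y$ requires a majority of the draws to exceed $M+y$. Its probability is therefore at most $\chi(y)^{n_i/2}$.

There are $c,y_0>0$ with $\chi(y)\le e^{-c\min(y,y_0)^2}$. Finite variance gives $\int_0^\infty y^2\chi(y)^{3/2}dy<\infty$. Consequently,

$$\int_0^\infty y^2\chi^{n_i/2}\,dy\le\int_0^{y_0}y^2e^{-cn_iy^2/2}dy+e^{-cy_0^2(n_i-3)/2}\int_{y_0}^\infty y^2\chi^{3/2}dy=O(n_i^{-3/2}).$$

The lower tail is analogous, so $\sigma_2\le\sigma_3=O(n_{\min}^{-1/2})$.

If $G$ is symmetric, then $\eta=0$. If $g$ is Lipschitz near $M$, then $G(y)-\frac12-g(M)(y-M)=O((y-M)^2)$ on all of $\mathbb R$. Since $\mathbf EG(\tilde\epsilon_i)=1/2$, this gives $\eta=O(1/n_{\min})$. Now apply (1) and Proposition 1(b). ∎

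## 6 Discussion

The following examples show where Proposition 1 cannot be improved. Shocks are standard normal unless stated otherwise, and unspecified idiosyncratic terms are zero.

**Both rates are optimal at every quota.** Take weights $(q,\frac{1-q}2,\frac{1-q}2)$. Delegate 2 is pivotal exactly when $\lambda_1<\lambda_2<\lambda_3$, and $\phi_2=1/6$.

If $\tilde\epsilon_1=-1$, then $\pi_2(t)=\int H(y+1/t)(1-H(y))h(y)\,dy$. This exceeds $1/6$ by a term of exact order $1/t$.

If instead $\tilde\epsilon_2$ is standard normal, all means agree. The differences $\lambda_2-\lambda_1$ and $\lambda_3-\lambda_2$ are then centered and jointly normal with correlation $-\frac12-\frac1{4t^2+2}$. The probability that both are positive is a non-constant affine function of the arcsine of this correlation. So $\pi_2(t)-1/6$ has exact order $1/t^2$.

**A bounded density is not enough for uniformity.** Let $h$ be a symmetric Lipschitz density with support $[-2,-1]\cup[1,2]$. Take $2k$ equal weights, $q=1/2$ and any fixed $t>2$. Let $k$ delegates have $\tilde\epsilon_i=\pm1$ with equal probabilities.

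As $k\to\infty$, each of $(-1,0)$ and $(0,1)$ contains a positive fraction of the positions $\lambda_i/t$, all from this group. The number of negative positions differs from $k$ by a term of order $\sqrt k$, and the pivot has rank $k+1$. So the pivot belongs to this group with probability tending to one, and $\|\pi(t)-\phi\|_1\to1$.

Under the original assumption of a bounded density, one still has

$$\|\pi(t)-\phi\|_1\le4m\,(\sup h)\,\sigma_2/t .$$

To see this, move the delegates from $\mu_i$ to $\mu_i+s_i$ one at a time. With the others fixed, the pivot's identity changes at no more than two values of $X_i$. Each move therefore changes the pivot with probability at most $2(\sup h)\mathbf E|s_i|$.

**The result does not extend to all simple games.** Let a coalition win if it contains more than two thirds of each of two chambers with $k$ members each. The Shapley value is uniform. Give the members of one chamber standard normal terms $\tilde\epsilon_i$. For fixed $t$ and $k\to\infty$, that chamber has the larger two-thirds quantile with probability tending to one, and it then supplies the pivot. Hence $\|\pi(t)-\phi\|_1\to1$.

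**Individual ratios do not converge uniformly.** Give delegate 1 weight $q$, and let $2k$ others share $1-q$ equally. Let half of the small delegates have standard normal terms $\tilde\epsilon_i$. If $F_j$ and $f_j$ denote the distribution function and density of $\lambda_j/t$, a small delegate $i$ has

$$\pi_i(t)=\int\frac{f_i}{1-F_i}\;H\prod_{j\ne1}(1-F_j)\,dy .$$

The ratio of the pivot probabilities of the two types is thus an average of the ratio of their hazard rates. As $k\to\infty$, the averaging measure escapes to $-\infty$, where the hazard ratio diverges. So for every fixed $t$, delegates with equal Shapley values can have arbitrarily different pivot probabilities in relative terms.

Such delegates matter little in the aggregate. Those with $|\pi_i(t)/\phi_i-1|>\varepsilon$ have total Shapley value at most $\|\pi(t)-\phi\|_1/\varepsilon$.

## 7 Concluding Remarks

With regular shocks and a fixed quota, the preference correlation needed to justify the linear Shapley rule does not grow with the assembly. If individual tastes are symmetrically distributed, weights that minimize $\|\phi-\bar{\mathbf n}\|_1$ come within $O(1/(t^2n_{\min}))$ of the smallest total deviation from equal influence that any weights can attain. This holds for any number of constituencies and any disparity in their sizes. The minimum of $\|\phi-\bar{\mathbf n}\|_1$ itself is the subject of the inverse problem and is not affected by our analysis.

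We have not optimized the constants or the factor $1/(1-q)$. We also leave open whether Lemma 1 extends to all densities on $[0,1]$ that lie between $1-\delta$ and $1+\delta$, with an error of $O(\delta)$ and no continuity requirement.

## References

Bollobás, B. and A. Thomason (1987). Threshold functions. *Combinatorica* 7, 35–38.

Kurz, S., N. Maaser, and S. Napel (2012). On the egalitarian weights of nations. arXiv:1211.5908.

Kurz, S., N. Maaser, and S. Napel (2017). On the democratic weights of nations. *Journal of Political Economy* 125, 1599–1634.

Kurz, S., N. Maaser, and S. Napel (2018). Fair representation and a linear Shapley rule. *Games and Economic Behavior* 108, 152–161. Cited according to arXiv:1610.05436 (2016).

Lorden, G. (1970). On excess over the boundary. *Annals of Mathematical Statistics* 41, 520–527.

Maaser, N. and S. Napel (2007). Equal representation in two-tier voting systems. *Social Choice and Welfare* 28, 401–420.

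Moore, E. F. and C. E. Shannon (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262, 191–208 and 281–297.

Neyman, A. (1982). Renewal theory for sampling without replacement. *Annals of Probability* 10, 464–481.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18, P64–P79.

Penrose, L. S. (1946). The elementary statistics of majority voting. *Journal of the Royal Statistical Society* 109, 53–57.

Riker, W. H. and L. S. Shapley (1968). Weighted voting: A mathematical analysis for instrumental judgments. In J. R. Pennock and J. W. Chapman (Eds.), *Representation: Nomos X*, 199–216. Atherton Press.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity* 16, 180–209.

Shapley, L. S. and M. Shubik (1954). A method for evaluating the distribution of power in a committee system. *American Political Science Review* 48, 787–792.
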